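\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathrm{T}}

\title{Equivalence of Simple Cyclic Causal Structures via Sparsest Decompositions of the Inverse Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two directed acyclic graphs define the same Gaussian model exactly when they have the same skeleton and v-structures. We prove a counterpart of this theorem for all simple directed graphs, which may contain any feedback loops of length at least three. The noise variances are unknown and unequal. Two such graphs impose the same polynomial constraints if and only if they are quasi-equivalent, and if and only if they have the same \emph{extended families}. This is a graphical condition that can be checked in deterministic polynomial time. We also give a necessary and sufficient graphical condition for generic identifiability of the parameters. Between identifiable graphs, our criterion characterizes distribution equivalence up to closure. The results follow from a structure theorem for the sparsest decompositions $\Theta=(I-B)D(I-B)^\T$ of a generic inverse covariance matrix. It also shows exactly when sparsity can replace the acyclicity constraint.
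\end{abstract}

\section{Introduction}

Gaussian observations of a linear structural equation model (SEM) reveal only its inverse covariance matrix $\Theta$. Many causal structures reproduce this matrix, and a natural rule is to prefer the sparsest:
\begin{equation}\label{eq:l0}
\underset{B,\,D}{\text{minimize}}\ \|B\|_{\ell_0}\quad\text{subject to}\quad (I-B)D(I-B)^\T=\Theta .
\end{equation}
Here $B$ has zero diagonal and $D$ is a positive diagonal matrix. Problem \eqref{eq:l0} underlies the ICID method of \citet{dong}. It has no acyclicity constraint and does not take the noise variances as input. The guarantees for ICID, however, assume a directed acyclic graph (DAG) and fix $D$ at its true value.

We ask what \eqref{eq:l0} determines without these two assumptions. When the truth and its competitors are DAGs, the generic answer is the Markov equivalence class \citep{raskutti}, described by \citet{verma} and \citet{chickering}. With feedback, one first needs to know which graphs are equivalent.

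\paragraph{Related work.}
\citet{richardson} decides Markov equivalence of cyclic graphs, but cyclic Gaussian models also satisfy constraints that are not conditional independences. \citet{ghassami} describe distribution equivalence through sequences of transformations, which does not give an efficient test. They also introduce quasi-equivalence, the relation up to which penalized likelihood recovers a graph \citep[see also][]{ng20,khorasani}.

\citet{amendola} single out simple graphs and prove that their models have the expected dimension. They give a sufficient condition for equivalence and note that the general question is poorly understood. \citet{johnson} prove that equality of characteristic imsets is sufficient. Neither condition is necessary. Other results change the model by assuming non-Gaussian noise \citep{lacerda} or equal variances \citep{dhw}.

Parameter identifiability is also delicate. A directed cycle generically has two parameter values for each distribution \citep{dfs}. The half-trek criterion \citep{foygel} certifies no strongly connected directed graph with more than one node.

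\paragraph{Contributions.}
We settle the following questions for every simple directed graph.
\begin{itemize}
\item Theorem~\ref{thm:equiv} gives a complete graphical invariant for algebraic equivalence and for quasi-equivalence. Algorithm~\ref{alg} compares two graphs in time $O(d^5)$.
\item Theorem~\ref{thm:param} characterizes the graphs whose parameters are generically identifiable.
\item Theorem~\ref{thm:l0} gives the structure of all solutions of \eqref{eq:l0}, including those with 2-cycles. For DAGs, Corollary~\ref{cor:dag} replaces the triangle-free assumption of \citet{ng20} and \citet{dong} by a necessary and sufficient condition.
\end{itemize}

\section{Background}

\subsection{Definitions and notation}
Graphs are directed, have node set $[d]$ and have no self-loops. A graph is \emph{simple} if it has no 2-cycle. The \emph{family} of node $j$ is the set $F_j$ consisting of $j$ and its parents. A \emph{clique} is a set of pairwise adjacent nodes. A \emph{v-structure} is a triple $u\to j\leftarrow w$ with $u,w$ distinct and nonadjacent. An edge $i\to j$ is \emph{covered} if $F_j\setminus\{j\}=F_i$.

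We write $\C^F$ for the vectors supported in $F\subseteq[d]$, $a_j$ for column $j$ of a matrix $A$, and $\nnz(A)$ for its number of nonzeros.

\subsection{Structural equation models}
Let $X=B^\T X+\varepsilon$, where $B$ is supported on $G$, $I-B$ is invertible, and $\varepsilon$ has diagonal covariance $D^{-1}$. The precision matrix of $X$ is
\[
\Theta=AA^\T,\qquad A=(I-B)D^{1/2},\qquad \supp a_j\subseteq F_j .
\]
Let $\mathcal M(G)$ be the set of these precision matrices and $\V(G)$ its complex Zariski closure. Parameters are \emph{generic} if their free entries are algebraically independent over $\mathbb Q$. This excludes a set of measure zero.

Permuting the columns of $A$ and changing their signs preserves $\Theta$. If the new diagonal is positive, the result defines another SEM, called a \emph{cycle reversal} of the first \citep{lacerda}.

Two graphs $G,G'$ are \emph{algebraically equivalent} if $\V(G)=\V(G')$. They are \emph{quasi-equivalent} if the parameters giving a matrix in $\mathcal M(G)\cap\mathcal M(G')$ have positive measure for both graphs. They are \emph{distribution equivalent up to closure} if the two models have the same Euclidean closure. Each of the last two relations implies the first.

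\begin{lemma}[\citealp{amendola}]\label{lem:dim}
If $G$ is simple, then $\dim\V(G)=\sum_j|F_j|$.
\end{lemma}
Indeed, the differential of $A\mapsto AA^\T$ at $I$ is $Y\mapsto Y+Y^\T$, which is injective on matrices with the pattern of $G$.

\section{Sparsest decompositions of the precision matrix}

Throughout this section $G$ is simple. Proofs are in Appendix~\ref{app}.

\subsection{Cells and extended families}

\begin{definition}
A nonempty set $S$ of nodes is a \emph{module} if all its nodes have the same set $P_S$ of parents outside $S$. It is \emph{moral} if the induced graph $G[S]$ has no v-structure. A \emph{cell} is a maximal strongly connected moral module. A cell is \emph{trivial} if it has one node.
\end{definition}

\begin{proposition}\label{prop:cells}
The cells partition $[d]$.
\end{proposition}

A set $T$ has \emph{head} $S$ if $S$ is a cell, $T\subseteq S\cup P_S$, and $T\cap S$ is a nonempty clique. A set has at most one head: if it had heads $S\neq S'$, nodes of $T\cap S$ and $T\cap S'$ would form a 2-cycle. When $T$ has head $S$, put $\pa(T)=P_S$. Otherwise $\pa(T)$ is undefined. If all cells are trivial, the head of $T$ is just the node $j$ with $j\in T\subseteq F_j$.

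\begin{definition}
A set $T$ is an \emph{extended family} if one of $\pa(T),\pa(\pa(T)),\dots$ is defined and has fewer elements than $T$. The collection of extended families is $\F(G)$.
\end{definition}

Every family is an extended family. Let the \emph{level} $\ell(S)$ of a cell be the least size among those of $P_S,\pa(P_S),\dots$ that are defined. A set $T$ with head $S$ belongs to $\F(G)$ exactly when $|T|>\ell(S)$.

Call $S$ a \emph{root} if $P_S\notin\F(G)$, that is, if $\ell(S)=|P_S|$. Otherwise let $S^-$ be the head of $P_S$, which has the same level as $S$. Iterating $S\mapsto S^-$ reaches a root, because the minimum defining $\ell(S)$ is attained. A \emph{block} is the union of the cells that lead to a given root.

\subsection{Equivalence and identifiability}

\begin{theorem}\label{thm:equiv}
For simple graphs $G$ and $G'$, the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ and $G'$ are algebraically equivalent;
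\item[(ii)] $G$ and $G'$ are quasi-equivalent;
\item[(iii)] $\F(G)=\F(G')$.
\end{enumerate}
If all cells of both graphs are trivial, these conditions are also equivalent to distribution equivalence up to closure.
\end{theorem}

In particular, quasi-equivalence is transitive on simple graphs. The hypothesis of the last sentence has a statistical meaning.

\begin{theorem}\label{thm:param}
Let $(B,D)$ be generic parameters on $G$. They are the only parameters on $G$ with their precision matrix if and only if all cells of $G$ are trivial.
\end{theorem}

We now return to \eqref{eq:l0}, where the competitors are arbitrary directed graphs.

\begin{theorem}\label{thm:l0}
Let $\Theta=AA^\T$ come from generic parameters $(B,D)$ on $G$.
\begin{enumerate}
\item[(a)] The pair $(B,D)$ solves \eqref{eq:l0}. Every solution is supported within the support of $\Theta$.
\item[(b)] Let $(B',D')$ be any solution. Every family of its graph lies in $\F(G)$. Every column of $(I-B')D'^{1/2}$ is a combination of columns of $A$ from a single block.
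\item[(c)] If the graph $G'$ of a solution is simple, then $\F(G')=\F(G)$. Conversely, each simple $G'$ with $\F(G')=\F(G)$ and only trivial cells is the graph of exactly one solution.
\item[(d)] The solution is unique up to cycle reversal if and only if $G$ has no covered edge and only trivial cells.
\end{enumerate}
\end{theorem}

By (a), the support constraint that ICID adds to \eqref{eq:l0} removes no solution.

\begin{corollary}\label{cor:dag}
Suppose in addition that $G$ is a DAG. Then \eqref{eq:l0} has a unique solution if and only if $G$ has no covered edge. All its solutions are acyclic if and only if no covered edge has endpoints with a common parent. In that case their graphs form the Markov equivalence class of $G$.
\end{corollary}

\subsection{Algorithm}

The collection $\F(G)$ can be exponentially large, but $O(d^2)$ membership tests suffice to compare two graphs.

\begin{algorithm}[htpb]
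\caption{Equivalence test for simple graphs $G$ and $G'$}\label{alg}
\begin{algorithmic}[1]
\FOR{each of the two graphs and each of its edges $u\to v$}
\STATE Starting from $\{u,v\}$, repeatedly add an outside node that is a parent of some but not all members. Mark the edge if the final set is moral.
\ENDFOR
\STATE In each graph, take as cells the strong components of the marked subgraph.
\FOR{each cell $S$ of either graph and each clique $\kappa\subseteq S$ of size 1 or 2}
\STATE Test whether $P_S\cup\kappa$ is an extended family of the other graph.
\ENDFOR
\STATE Return ``equivalent'' if and only if all tests succeed.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} decides whether $\F(G)=\F(G')$ in time $O(d^5)$.
\end{proposition}

\section{Examples}

\paragraph{No v-structures.}
Here the cells are the strong components, and $\F(G)$ consists of all nonempty cliques. Two such graphs are therefore equivalent exactly when their skeletons agree. For instance, a 3-cycle is quasi-equivalent to a complete DAG. It also satisfies an extra inequality \citep[Example~1]{ng23}, so the last sentence of Theorem~\ref{thm:equiv} needs its hypothesis.

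\paragraph{Different skeletons and different families.}
Let $G$ have edges
\[
1\to2,\quad 1\to3,\quad 2\to3,\quad 2\to4,\quad 3\to4,\quad 4\to1,\quad 5\to1 .
\]
All cells are trivial, the blocks are $\{5\}$, $\{1\}$, $\{2,3,4\}$, and
\[
\F(G)=\{5,\ 145,\ 12,\ 13,\ 23,\ 24,\ 34,\ 123,\ 234\}.
\]
Exchanging the labels 1 and 4 preserves this collection, so it gives a graph that is distribution equivalent to $G$ up to closure. The skeletons differ, so the conditions of \citet{amendola} and \citet{johnson} do not apply. The families differ, so the graphs are not related by cycle reversal.

\paragraph{One constraint can identify everything.}
On $\mathbb Z_5$, take all edges $i\to i+1$ and $i\to i+2$ except $0\to1$. This graph is strongly connected and its model is a hypersurface. No node has three children, so a nontrivial cell would have no outside parent and would contain every node. The v-structure $0\to2\leftarrow1$ excludes this. There is no covered edge. Hence $\Theta$ determines the graph and all 14 parameters up to cycle reversal.

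\section{Discussion}

The proof studies the set of points at which $\V(G)$ has a given tangent space. This idea comes from global rigidity \citep{connelly,ght,gtt} and from tensor decomposition \citep{chiantini}. The parity argument for Theorem~\ref{thm:param} follows \citet{ght}. The main new steps show that, for simple graphs, this set has a triangular structure on the cells (Lemmas~\ref{lem:order} and \ref{lem:tri}). A parameter count then confines every sparsest decomposition to the blocks (Lemmas~\ref{lem:hom} and \ref{lem:count}).

For a DAG, the sets that have a head are those recorded by the characteristic imset \citep[see][]{johnson}. The size condition in the definition of $\F(G)$ removes the ones that are not invariant once cycles are allowed. The uniqueness statement of Corollary~\ref{cor:dag} was obtained by \citet{ng23} when the competitors are required to be acyclic.

\section{Conclusion and perspectives}

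Extended families play the role for simple cyclic graphs that the skeleton and v-structures play for DAGs. Our results concern the exact precision matrix and generic parameters, and they do not provide an efficient solver for \eqref{eq:l0}. We do not treat true graphs with 2-cycles, or the inequalities that separate quasi-equivalent graphs with nontrivial cells.

\appendix
\section{Proofs}\label{app}

Let $L_G$ be the space of complex matrices with $\supp a_j\subseteq F_j$, and put $\gamma(A)=AA^\T$. Then $\V(G)$ is the closure of $\gamma(L_G)$. Since $\gamma$ is proper on real matrices, the Euclidean closure of $\mathcal M(G)$ is the image of the real part of $L_G$.

Write $x\cdot y=xy^\T+yx^\T$. For subspaces, $U\cdot U'$ is the span of such products, and $\supp U$ is the union of the supports of the vectors of $U$.

\subsection{Combinatorics of blocks}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
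Let $S,S'$ be moral modules with a common node $c$. Their union is a module. Let $u\to j\leftarrow w$ lie in the union, with $j\in S$, say. If $u,w\in S$, they are adjacent. If exactly one lies in $S$, the other is its parent. If neither does, they are parents of $c$ in $S'$ and are again adjacent. So the union is moral. It is strongly connected if $S$ and $S'$ are. Finally, every singleton is a strongly connected moral module.
\end{proof}

For a block $C$, let $\F_C$ be the set of extended families with head in $C$. Order its cells so that $S^-$ precedes $S$. Call a collection of sets \emph{exchange-closed} if, whenever it contains $T$ and $T\cup\{v\}$ with $v\notin T$, it contains all subsets of $T\cup\{v\}$ of size $|T|$.

\begin{lemma}\label{lem:comb}
Let $C$ be a block of level $\ell$.
\begin{enumerate}
\item[(a)] If $T\subseteq T'\in\F_C$ and $|T|\ge\ell$, then $T$ has its head in $C$ or is the parent set of the root. In particular, $T\in\F_C$ if $|T|>\ell$.
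\item[(b)] The collections $\F_C$ are the connected components of $\F(G)$ when each $T$ is joined to the sets $T\cup\{v\}$.
\item[(c)] $\F(G)$ is the smallest exchange-closed collection that contains $P_S\cup\kappa$ for every cell $S$ and nonempty clique $\kappa\subseteq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ be the head of $T'$. If $T$ meets $S$, its head is $S$. Otherwise $T\subseteq P_S$. If $S$ is the root, then $T=P_S$. If not, repeat with $T'=P_S$.

(b) If $T\cup\{v\}\in\F_C$ and $T\in\F(G)$, then $T\in\F_C$ by (a). Conversely, a member of $\F_C$ with head $S$ is connected to some $P_S\cup\kappa$. For a non-root it is then connected to $P_S$. For the root it is connected to some $P_S\cup\{s\}$, and these sets are connected to each other along the edges of $G[S]$.

(c) By (a) and (b), $\F(G)$ is exchange-closed. Suppose that an exchange-closed collection contains all prefixes of size greater than $\ell$ of some ordered set. This property survives a transposition of neighbouring elements. So the collection contains all subsets of that set of size greater than $\ell$. Apply this to $P_S\cup\kappa$, listing $P_S$ first, by induction on the order of cells.
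\end{proof}

The parents of the root may themselves belong to $C$, so we unfold the block into an undirected graph $H_C$. Its nodes are those of $C$, together with a disjoint copy $P^\circ$ of the parent set of the root. Each node is labelled by the element of $[d]$ that it represents. For the root put $\tilde P_S=P^\circ$. For other cells let $\tilde P_S$ be the subset of $S^-\cup\tilde P_{S^-}$ with labels $P_S$. The edges of $H_C$ are all pairs in $P^\circ$, the edges of each $G[S]$, and all pairs between $S$ and $\tilde P_S$. By induction each $\tilde P_S$ is a clique. Call a clique \emph{large} if it has more than $\ell$ nodes.

\begin{lemma}\label{lem:unfold}
Taking labels is a bijection from the large cliques of $H_C$ to $\F_C$ that preserves inclusion in both directions. The collection $\F_C$ determines $\ell$ and the labelled graph $H_C$.
\end{lemma}

\begin{proof}
A large clique meets $C$. If $S$ is the last cell it meets, it lies in $S\cup\tilde P_S$. Thus large cliques with last cell $S$ correspond to extended families with head $S$. Heads are unique, so this is a bijection. If $T\subseteq T'$ in $\F_C$, the nodes with labels in $T$ in the clique of $T'$ form the clique of $T$.

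The smallest members of $\F_C$ have size $\ell+1$. The large cliques containing a given node $v$ are connected by inclusions. Indeed, the moves in the proof of Lemma~\ref{lem:comb}(b) can keep $v$, and they lead to $\tilde P_S\cup\{v\}$ if $v\in S$, or to any chosen $P^\circ\cup\{s\}$ with $s$ in the root if $v\in P^\circ$. So the nodes of $H_C$ are the classes of pairs $(i,T)$ with $i\in T\in\F_C$, where $(i,T)$ is identified with $(i,T')$ for $T\subseteq T'$. Two nodes are adjacent exactly when they share a large clique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
The first loop computes the smallest module containing $u$ and $v$, so edges inside cells are marked. Conversely, a marked cycle lies in a moral module $M$, by the union property proved above. Let $S$ be its strong component in $G[M]$. If $p\in M\setminus S$ and $p\to j\leftarrow j'$ with $j,j'\in S$, then $p$ and $j'$ are adjacent, and necessarily $p\to j'$. Hence $S$ is a module, and the cycle lies in a cell. The cells are therefore computed correctly.

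If $\F(G)=\F(G')$, all tests succeed. Conversely, suppose they succeed, and let $\kappa$ be a nonempty clique in a cell $S$ of $G'$. The sets $P_S\cup\{s,s'\}$ with $s,s'\in\kappa$ lie in one $\F_C$ of $G$ by Lemma~\ref{lem:comb}(b). Their cliques in $H_C$ respect inclusions, so their union is a clique with labels $P_S\cup\kappa$. Lemma~\ref{lem:comb}(c) gives $\F(G')\subseteq\F(G)$, and the reverse inclusion is symmetric.

Each edge costs $O(d^3)$ operations. Each test needs at most $d$ evaluations of $\pa$, at cost $O(d^2)$ each.
\end{proof}

\subsection{Graphs with the same extended families}

\begin{lemma}\label{lem:suff}
Suppose $\F(G)=\F(G')$. For all real $A$ in a nonempty open subset of the real part of $L_G$, there is a real $A'\in L_{G'}$ with $\gamma(A')=\gamma(A)$. If all cells of $G'$ are trivial, this holds for every real $A\in L_G$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:comb} and \ref{lem:unfold}, the blocks of the two graphs come in pairs with the same labelled graph $H$ and level $\ell$. Fix a pair, with node partitions $C\sqcup P^\circ=C'\sqcup P'^\circ$ of $H$.

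Let $J$ map the coordinate vector of each node to that of its label. The columns of $A$ in $C$ equal $J\tilde A$, where column $j\in S$ of $\tilde A$ is an arbitrary vector supported on the clique $\tilde P_S\cup(F_j\cap S)$. Thus $\tilde A\tilde A^\T$ belongs to the set $\mathcal X$ of real symmetric matrices of rank at most $|C|$ supported on the edges and diagonal of $H$. The same holds for $G'$, and it suffices to compare the two images in $\mathcal X$.

\emph{A common point.} Every node of $C$ has at least $\ell$ neighbours in $P^\circ$ or in earlier cells. After fewer than $\ell$ nodes are deleted, every remaining node can therefore still reach $P^\circ$. Menger's theorem gives $\ell$ disjoint paths from $P^\circ$ to $P'^\circ$, which we take to be induced. Put
\[
M_0=\sum_{uv\text{ a path edge}}(e_u-e_v)(e_u-e_v)^\T+\sum_{v\text{ on no path}}e_ve_v^\T .
\]
Along a path $v_0,v_1,\dots$ from $P^\circ$, we have $v_{i-1}\in\tilde P_S$ for the cell $S$ of $v_i$. This is clear for $i=1$. If it holds for $i$, then $v_{i+1}\notin S\cup\tilde P_S$, because $v_{i+1}$ is not adjacent to $v_{i-1}$. So it holds for $i+1$.

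Hence $M_0=\tilde A_0\tilde A_0^\T$, where column $j\in S$ of $\tilde A_0$ is $e_j$ plus a vector supported on $\tilde P_S$. The differential of the parametrization at $\tilde A_0$ is injective. Indeed, let $Y\tilde A_0^\T+\tilde A_0Y^\T=0$ and let $S$ be the last cell. Then $Y_{SS}+Y_{SS}^\T=0$, so $Y_{SS}=0$ since $G$ is simple. Column $j\in S$ of the equation now reads $y_j=0$. Continue with the earlier cells.

Near $M_0$, the submatrix $M_{CC}$ is invertible, and $\mathcal X$ is defined by
\[
M_{P^\circ P^\circ}=M_{P^\circ C}M_{CC}^{-1}M_{CP^\circ}.
\]
As $P^\circ$ is a clique, this is a manifold of dimension $\sum_{j\in C}|F_j|$. So the image for $G$ contains a neighbourhood of $M_0$ in $\mathcal X$. Reading the paths backwards gives the same conclusion for $G'$. This proves the first assertion.

\emph{Trivial cells.} Let $C'=\{v_1,\dots,v_r\}$ in the order of its cells. The earlier neighbours of $v_r$ form a clique $P$ of size at least $\ell$. We factor any positive semidefinite $M\in\mathcal X$ by induction on $r$, the case $r=0$ being $M=0$.

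If $M_{v_rv_r}>0$, take the last column to be $x=Me_{v_r}/\sqrt{M_{v_rv_r}}$. Otherwise row $v_r$ vanishes. Take $x=0$ if the rank is less than $r$. If the rank is $r$, the range of $M$ has codimension $\ell-1$ in the remaining coordinates. It then contains a nonzero $x$ supported on $P$, which we scale so that $M-xx^\T$ is positive semidefinite of rank $r-1$. In each case $M-xx^\T$ satisfies the hypotheses on $H-v_r$.
\end{proof}

\subsection{Sparsest factors and the tangent space}

From now on, $G$ is simple, $A\in L_G$ is generic, $\Theta=\gamma(A)$ and $\V=\V(G)$. A \emph{sparsest factor} is a complex square matrix $A'$ with $\gamma(A')=\Theta$ and $\nnz(A')\le\nnz(A)$. We write $F'_m=\supp a'_m$.

\begin{lemma}\label{lem:generic}
A sparsest factor has exactly $\nnz(A)$ nonzeros, and they are algebraically independent. The image under $\gamma$ of the space $L'$ of matrices with its pattern has closure $\V$.
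\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dim}, the subfield $\mathbb Q(\Theta)$ of $\mathbb Q(A')$ has transcendence degree $\nnz(A)$. This gives the first statement. A rational polynomial then vanishes on $\gamma(L')$ exactly when it vanishes at $\Theta$, and the same is true of $\gamma(L_G)$.
\end{proof}

The generic point $\Theta$ of $\V$ is smooth. Let $\mathcal T$ be the tangent space there, and define
\[
W(F)=\{x\in\C^F:\ x\cdot\C^F\subseteq\mathcal T\}.
\]
We use a classical fact \citep[\S2]{gh}. At a general point of an irreducible complex algebraic cone, let $\N$ be the kernel of the second fundamental form. Then $\N$ is contained in the cone, and near that point it coincides with the set of points having the same tangent space. Let $\N$ be this space for $\V$ at $\Theta$.

\begin{lemma}\label{lem:contact}
For every sparsest factor $A'$, including $A$, we have $a'_m\in W(F'_m)$ and
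\[
\N=\bigoplus_m a'_m\cdot W(F'_m)=\sum_m W(F'_m)\cdot W(F'_m).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, $\gamma:L'\to\V$ is a local isomorphism at $A'$. Hence $\mathcal T=\bigoplus_m a'_m\cdot\C^{F'_m}$ and $a'_m\in W(F'_m)$. In this chart the second fundamental form is $(Y,Z)\mapsto\sum_m y_m\cdot z_m$ modulo $\mathcal T$. Its kernel is $\prod_m W(F'_m)$, which gives the first equality.

If $X\in\prod_m W(F'_m)$ is near $A'$, the tangent space at $\gamma(X)$ is contained in $\mathcal T$, hence equal to it. So $\gamma(X)\in\N$. This polynomial condition extends to the whole product, which gives the second equality.
\end{proof}

For a cell $S$, let $K_S=\spn\{a_j:j\in S\}$. It has a unique basis $b_s\in e_s+\C^{P_S}$, $s\in S$. The entries of the $b_s$ on $P_S$ form the matrix $A_{P_SS}A_{SS}^{-1}$. They are algebraically independent over the field generated by the columns outside $S$. Put
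\[
R_S=W(P_S),\qquad U_S=K_S\oplus R_S,\qquad
\N_S=\spn\{b_s\cdot b_{s'}: s,s'\in S\text{ equal or adjacent}\}.
\]

\begin{lemma}\label{lem:cell}
For $j\in S$ we have $W(F_j)=\spn\{b_s:s\in F_j\cap S\}\oplus R_S$. Moreover,
\[
\N=\bigoplus_S(\N_S\oplus K_S\cdot R_S).
\]
\end{lemma}

\begin{proof}
Let $Z_j=\spn\{b_s:s\in F_j\cap S\}$, so that $a_j\in Z_j$ and $\C^{F_j}=Z_j\oplus\C^{P_S}$. Since $S$ is moral, $Z_j\cdot Z_j\subseteq\N_S$. Counting dimensions gives $\N_S=\bigoplus_{j\in S}a_j\cdot Z_j\subseteq\mathcal T$. Also $K_S\cdot\C^{P_S}\subseteq\mathcal T$. Hence $Z_j\subseteq W(F_j)$ and $W(F_j)\cap\C^{P_S}=R_S$. Now apply Lemma~\ref{lem:contact}.
\end{proof}

\subsection{The triangular structure}

\begin{lemma}\label{lem:order}
The cells can be ordered so that $R_S\cap\sum_{S'\ge S}K_{S'}=0$ for every $S$.
\end{lemma}

\begin{proof}
This is a rank condition over $\mathbb Q(A)$, so it suffices to prove it for one generic matrix.

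\emph{Step 1: a limit at the identity.} Consider all limits of the tuple $(R_S(A_n))_S$ along generic sequences $A_n\to I$. They form a nonempty compact subset of a product of Grassmannians. Let $\Delta=\operatorname{diag}(2,4,\dots,2^d)$. Replacing $A_n$ by $\Delta A_n\Delta^{-1}$ replaces each $R_S$ by $\Delta R_S$, so this set is invariant under $\Delta$. For any subspace $R$, the sequence $\Delta^kR$ tends to a coordinate subspace. We may therefore choose $A_n\to I$ such that $R_S(A_n)\to\C^{\bar P_S}$, with $\bar P_S\subseteq P_S$.

If the cells can be ordered so that each $\bar P_S$ lies in cells before $S$, the lemma holds at $A_n$ for large $n$. Otherwise $G$ has a directed cycle that meets two cells and uses only edges inside cells and edges from $\bar P_S$ to $S$. We show that this is impossible.

For a directed cycle, let $\sigma(j)$ be the predecessor of $j$, with $\sigma(j)=j$ off the cycle. Its \emph{cycle matrix} $\Pi\in L_G$ has columns $e_{\sigma(j)}$. For the cycle above, Lemma~\ref{lem:cell} gives matrices $X_n\to\Pi$ in the spaces $\prod_jW(F_j)$ computed at $A_n$.

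\emph{Step 2: good cycles.} The map $\gamma$ is an immersion at $I\in L_G$. It sends a neighbourhood of $I$ onto a submanifold $\mathcal B=\{h=0\}$ of a small ball $\mathcal O$ around $I$, with $h$ holomorphic on $\mathcal O$. Near any smooth point of $\V$ that lies in $\mathcal B$, the two sets coincide. Call a cycle \emph{good} if $h\circ\gamma$ vanishes on the connected component of $L_G\cap\gamma^{-1}(\mathcal O)$ containing its cycle matrix. Changing signs of columns does not affect this property.

Our cycle is good. Let $\N_n$ be the space $\N$ at $\gamma(A_n)$. The convex set $\N_n\cap\mathcal O$ lies in $\mathcal B$ near $\gamma(A_n)$, hence entirely. By Lemma~\ref{lem:contact}, $\gamma(X_n)\in\mathcal B$ for large $n$. We may perturb $X_n$ within its product space so that $\gamma(X_n)$ is a smooth point of $\V$, because this Zariski open condition holds at $A_n$. Then $h\circ\gamma$ vanishes near $X_n$, and analytic continuation applies.

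\emph{Step 3: a maximal good cycle lies in a cell.} Choose a good cycle whose node set $Z$ is maximal among those containing the nodes of our cycle. Let $\sigma$ and $\Pi$ now refer to it. Expanding $\gamma$ at $I$ shows that every $M\in\mathcal B$ satisfies
\begin{equation}\label{eq:taylor}
M_{uw}=\sum_{c:\,u\to c\leftarrow w}M_{uc}M_{wc}+O(\|M-I\|^3)\qquad\text{for nonadjacent }u\ne w .
\end{equation}
For $j\in Z$ and $y\in\C^{F_j}$, adding $ty$ to column $j$ of $\Pi$ gives
\[
I+t\,e_{\sigma(j)}\cdot y+t^2yy^\T\in\mathcal B\qquad\text{for small }t .
\]
At first order, \eqref{eq:taylor} shows that every other parent of $j$ is adjacent to $\sigma(j)$. If $u,w$ are nonadjacent parents of $j$, take $y=e_u+e_w$. At second order, \eqref{eq:taylor} forces $u\to\sigma(j)\leftarrow w$. Going around the cycle, $u$ and $w$ are parents of every node of $Z$, so neither belongs to $Z$. Thus $Z$ is moral.

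Let $u\notin Z$ be a parent of $j\in Z$. Suppose that $\sigma(j)\to u$. Then $F_j$ and $F_u$ both contain $\sigma(j)$ and $u$. Rotating columns $j$ and $u$ of $\Pi$ through a right angle therefore stays in $L_G\cap\gamma^{-1}(I)$. So the cycle with $u$ inserted between $\sigma(j)$ and $j$ is good, contradicting maximality. Hence $u\to\sigma(j)$, and $u$ is a parent of every node of $Z$.

So $Z$ is a strongly connected moral module. It lies in one cell, a contradiction.
\end{proof}

The next proof uses three published results.
\begin{itemize}
\item The monomial ideal of the non-edges of a chordal graph is 2-regular \citep{froberg}.
\item The regularity of a homogeneous ideal is at most that of its initial ideal for any weight \citep[\S3.3]{hh}.
\item If a finite union of complex subspaces has a 2-regular ideal, its components can be ordered as $X_1,X_2,\dots$ so that $X_i\cap\sum_{k<i}X_k=\bigcup_{k<i}(X_i\cap X_k)$ for $i>1$ \citep[Theorem~0.4]{eghp}.
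\end{itemize}
In the last identity the left side is a subspace, so it lies in a single $X_k$ with $k<i$.

\begin{lemma}\label{lem:tri}
The cells can be ordered so that $R_S\subseteq\sum_{S'<S}K_{S'}$ for every $S$.
\end{lemma}

\begin{proof}
Since $R_S\cdot R_S\subseteq\N$, Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:tight}
\N^+:=\sum_SU_S\cdot U_S=\sum_SK_S\cdot U_S .
\end{equation}

\emph{Step 1: the spaces $U_S$ are joined along a tree.} Number the nodes compatibly with the order of Lemma~\ref{lem:order}, and use coordinates in the basis $(b_s)$. For $s\in S$ put
\[
U_s=R_S+\spn\{b_{s'}:s'\in S,\ s'\le s\}.
\]
Let $\Gamma_s$ be the set of indices that occur as the first nonzero coordinate of a vector in $U_s$. Then $|\Gamma_s|=\dim U_s$, and $\max\Gamma_s=s$ by Lemma~\ref{lem:order}. Let $\Gamma$ be the undirected graph joining each $s$ to the other members of $\Gamma_s$.

Scale $b_i$ by $t^i$ and let $t\to0$. Then $U_s$ tends to the coordinate subspace on $\Gamma_s$. The limit of $\N^+$ therefore contains $b_i\cdot b_k$ for all $i,k\in\Gamma_s$. Its dimension is at most $\sum_s|\Gamma_s|$, since $\N^+=\sum_sb_s\cdot U_s$. So the products $b_i\cdot b_s$ with $i\in\Gamma_s$ are a basis of this limit. It follows that each $\Gamma_s$ is a clique, and $\Gamma$ is chordal. Every clique of $\Gamma$ lies in some $\Gamma_s$.

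The quadrics in the ideal of $\bigcup_SU_S$ form the annihilator of $\N^+$. The limit of this ideal, which is an initial ideal, thus contains the monomials of all non-edges of $\Gamma$. It also vanishes on the coordinate subspace of every clique. Hence it equals the non-edge ideal.

The three cited results now apply. List any repeated or non-maximal $U_S$ after the components. We obtain a list of all the $U_S$ in which each one meets the sum of its predecessors inside a single predecessor. Joining it to that predecessor defines a tree on the cells. By induction along the list, linear maps on the $U_S$ that agree on the intersections of tree neighbours extend to $\sum_SU_S$.

\emph{Step 2: the last cell.} Direct a tree edge from $S$ to $S'$ if $S\cap P_{S'}\ne\emptyset$. No edge gets both directions, because $G$ is simple. So some cell $S$ has no outgoing edge. In the original coordinates, define a map on $U_S$ by $x\mapsto x|_S$, and take the zero map on every other $U_{S'}$. These maps agree for tree neighbours, since $U_{S'}\subseteq\C^{S'\cup P_{S'}}$.

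Their common extension is injective on $K_S$, so its kernel is $E=\sum_{S'\ne S}K_{S'}$. Thus $E$ contains $R_S$ and every other $U_{S'}$. Put $S$ last. Since $K_S\cdot U_S$ meets $E\cdot E$ only in zero, the remaining spaces satisfy \eqref{eq:tight} inside $E$. They also satisfy the conclusion of Lemma~\ref{lem:order}. Repeat the argument with them.
\end{proof}

Fix the order of Lemma~\ref{lem:tri}. The \emph{components} of a vector refer to $\C^d=\bigoplus_SK_S$.

\begin{lemma}\label{lem:head}
Let $x\neq0$ satisfy $xx^\T\in\N$, and let $S$ be the last cell in which $x$ has a nonzero component. Then $x\in U_S$, and $\supp x$ has head $S$. If $W\ne0$ is a subspace with $W\cdot W\subseteq\N$, then $\supp W$ has a head $S$, and $W\subseteq U_S$.
\end{lemma}

\begin{proof}
Write $x=k+r$, where $k\in K_S$ and $r$ has only earlier components. Comparing components in Lemma~\ref{lem:cell} gives $kk^\T\in\N_S$ and $k\cdot r\in K_S\cdot R_S$. So $k|_S$ is supported on a clique and $r\in R_S$. For $W$, apply this to the dense set of its vectors with full support.
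\end{proof}

\subsection{Counting parameters}

\begin{lemma}\label{lem:codim}
Let $R\subseteq\C^{P_S}$ be a subspace defined over the field generated by the columns of $A$ outside $S$, and let $F\subseteq S\cup P_S$. If $(K_S\oplus R)\cap\C^F$ is not contained in $R$, its codimension in $\C^F$ is $|P_S|-\dim R$.
\end{lemma}

\begin{proof}
Let $Z=P_S\setminus F$. By hypothesis, the images of the $b_s$, $s\in F\cap S$, in $\C^Z/(R|_Z)$ are linearly dependent. They are generic vectors, so they span this quotient. The intersection therefore has dimension $|F\cap S|+\dim R-|Z|$.
\end{proof}

If $R_S\ne0$, let $\pi(S)$ be the head of $\supp R_S$. By Lemmas~\ref{lem:tri} and \ref{lem:head}, $\pi(S)<S$ and $R_S\subseteq U_{\pi(S)}$. So vectors of $U_S$ have components only in $S,\pi(S),\pi^2(S),\dots$. Define larger spaces recursively by
\[
\hat R_S=\hat U_{\pi(S)}\cap\C^{\supp R_S},\qquad \hat U_S=K_S\oplus\hat R_S,
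\]
with $\hat R_S=0$ if $R_S=0$. Then $R_S\subseteq\hat R_S$, and $\hat R_S$ is defined over the field of the columns in earlier cells. Put $\eta(S)=|P_S|-\dim\hat R_S$. Lemma~\ref{lem:codim}, applied to $\pi(S)$, gives
\begin{equation}\label{eq:eta}
\eta(S)=\eta(\pi(S))+|P_S\setminus\supp R_S|\qquad\text{when }R_S\neq0 .
\end{equation}
Call a vector \emph{homogeneous} if $\eta$ is constant on the cells in which it has a nonzero component.

\begin{lemma}\label{lem:hom}
If $x\ne0$ is homogeneous and $xx^\T\in\N$, then $\supp x\in\F(G)$, and the nonzero components of $x$ lie in one block.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_r$ be the chain with $\pi(S_u)=S_{u-1}$ from the first to the last nonzero component of $x$. By \eqref{eq:eta}, for $u\ge2$ the set $P_{S_u}$ equals $\supp R_{S_u}$ and so has head $S_{u-1}$. Let $x_u$ be the sum of the components of $x$ in $S_1,\dots,S_u$. Then $x_{u-1}\in R_{S_u}$, so $\supp x_{u-1}\subseteq P_{S_u}$.

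Put $Y_0=0$. Let $Y_u=(K_{S_u}\oplus Y_{u-1})\cap\C^{\supp x_u}$ if $x$ has a nonzero component in $S_u$, and $Y_u=Y_{u-1}$ otherwise. Then $0\neq x_u\in Y_u$. By Lemma~\ref{lem:codim}, the number $|\supp x_u|-\dim Y_u$ starts at $|P_{S_1}|$ and never decreases. Hence $|\supp x_u|>|P_{S_1}|$ for all $u$.

The sets $P_{S_2},\dots,P_{S_r}$ and $\supp x$ are thus larger than $P_{S_1}$, and iterating $\pa$ takes each of them to $P_{S_1}$. So they are extended families, and $S_u^-=S_{u-1}$.
\end{proof}

Let $A'$ be a sparsest factor. By Lemmas~\ref{lem:contact} and \ref{lem:head}, $F'_m$ has a head $S_m$ in $G$, and $W(F'_m)\subseteq U_{S_m}$. Put $\eta'_m=\eta(S_m)$, and put $\eta_j=\eta(S)$ for $j\in S$.

\begin{lemma}\label{lem:count}
For every $e$, $\spn\{a'_m:\eta'_m=e\}=\spn\{a_j:\eta_j=e\}$.
\end{lemma}

\begin{proof}
Given $\hat R_S$, the space $\hat U_S$ is determined by $|S|$ vectors in $\C^{P_S}/\hat R_S$, which has dimension $\eta(S)$. By induction, all the $\hat U_S$ are defined over a field of transcendence degree at most $\sum_j\eta_j$. The column $a'_m$ lies in $\hat U_{S_m}\cap\C^{F'_m}$, which has dimension $|F'_m|-\eta'_m$ by Lemma~\ref{lem:codim}. The nonzeros of $A'$ are algebraically independent, so
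\[
\sum_m|F'_m|\le\sum_j\eta_j+\sum_m\big(|F'_m|-\eta'_m\big).
\]
That is, $\sum_m\eta'_m\le\sum_j\eta_j$.

Let $Q=A^{-1}A'$, so that $QQ^\T=I$. By \eqref{eq:eta}, $Q_{jm}\ne0$ implies $\eta_j\le\eta'_m$. Along a nonzero term of $\det Q$, all these inequalities must be equalities. After sorting by $\eta$ and $\eta'$, the matrix $Q$ is therefore block upper triangular with square diagonal blocks. So is its inverse $Q^\T$. Hence $Q$ is block diagonal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

We already noted that (ii) implies (i).

\emph{(i) implies (iii).} The generic point $\Theta$ lies in $\gamma(L_{G'})$, which is dense in $\V$ and constructible over $\mathbb Q$. By Lemmas~\ref{lem:dim} and \ref{lem:generic}, a preimage $A'$ is a sparsest factor and is generic in $L_{G'}$. So Lemma~\ref{lem:cell} applies to $(G',A')$, with the same $\mathcal T$ and $\N$.

Let $S'$ be a cell of $G'$, with basis $(b'_s)$, and let $s\to t$ be an edge in $S'$. Then $b'_s\in W(F'_t)\subseteq U_{S_t}$. By \eqref{eq:eta} and Lemma~\ref{lem:count}, this space lies in $\spn\{a'_m:\eta'_m\le\eta'_t\}$. The coefficient of $a'_s$ in $b'_s$ is a diagonal entry of $(A'_{S'S'})^{-1}$, which is nonzero by genericity. Hence $\eta'_s\le\eta'_t$. By strong connectivity, $\eta'$ is constant on $S'$.

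For a nonempty clique $\kappa\subseteq S'$, the vector $x=\sum_{s\in\kappa}b'_s$ is therefore homogeneous. It satisfies $xx^\T\in\N$ by Lemma~\ref{lem:cell}, and its support is $P_{S'}\cup\kappa$. This set lies in $\F(G)$ by Lemma~\ref{lem:hom}. Lemma~\ref{lem:comb}(c) gives $\F(G')\subseteq\F(G)$, and symmetry gives equality.

\emph{(iii) implies (ii).} Lemma~\ref{lem:suff}, in both directions, gives $\V(G)=\V(G')$. So the graphs have equally many edges. For generic $A$ in the open set of that lemma, the real factor $A'$ has nonzero diagonal by Lemma~\ref{lem:generic}. After changing signs of columns, both factors define SEMs. The same holds with the graphs exchanged.

If all cells are trivial, the second assertion of Lemma~\ref{lem:suff} shows that the Euclidean closures agree. \qed

\subsection{Proof of Theorem~\ref{thm:param}}

Suppose that all cells are trivial, and let $A'\in L_G$ satisfy $\gamma(A')=\Theta$. Then $F'_j=F_j$ has head $\{j\}$. By Lemmas~\ref{lem:tri} and \ref{lem:head}, the orthogonal matrix $A^{-1}A'$ is triangular. It is therefore a diagonal matrix of signs.

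Conversely, let $S$ be a nontrivial cell. As $S$ is moral, $\gamma$ maps the real part of $L_{G[S]}$ properly into the symmetric matrices supported on the skeleton and diagonal of $G[S]$. These two spaces have the same dimension. Every node of $S$ has a parent in $S$, so the matrices with a zero column have codimension at least two. Their image is closed and semialgebraic, and its complement $\mathcal Y$ is connected.

Column sign changes act freely on $\gamma^{-1}(\mathcal Y)$. The induced map from the quotient to $\mathcal Y$ is a proper map between manifolds of equal dimension. It misses the negative definite matrices, so its degree modulo 2 is zero. By Lemma~\ref{lem:generic} for $G[S]$, the point $\gamma(A_{SS})$ is a regular value in $\mathcal Y$. It therefore has a second preimage $A_{SS}Q$, with $Q$ real orthogonal and not diagonal.

Since $S$ is a module, multiplying the columns of $A$ in $S$ by $Q$ gives a matrix in $L_G$. Its diagonal is nonzero by Lemma~\ref{lem:generic}, so it defines different parameters on $G$. \qed

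\subsection{Proofs of Theorem~\ref{thm:l0} and Corollary~\ref{cor:dag}}

\begin{proof}[Proof of Theorem~\ref{thm:l0}]
Part (a) follows from Lemma~\ref{lem:generic}, since algebraic independence excludes cancellation in $A'A'^\T$. Part (b) follows from Lemmas~\ref{lem:hom} and \ref{lem:count}. The first statement of (c) follows from Lemma~\ref{lem:generic} and Theorem~\ref{thm:equiv}. For the second, Lemmas~\ref{lem:suff} and \ref{lem:generic} give existence and Theorem~\ref{thm:param} gives uniqueness.

For (d), suppose that all cells are trivial. If $\{i\}$ is a root and $\{j\}^-=\{i\}$, the parent set of $j$ lies in $F_i$ and is larger than that of $i$. So $i\to j$ is covered. Without covered edges all blocks are therefore singletons, and $A^{-1}A'$ is a signed permutation by (b). Conversely, reversing a covered edge gives a solution with a different list of families. A nontrivial cell gives a second solution on $G$, which is not a column permutation because the families of a simple graph are distinct.
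\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
A DAG has only trivial cells and no cycle reversal other than itself. This gives the first statement.

Let $i\to j$ be covered, with a common parent $p$. Rotate columns $i$ and $j$ of $A$ so that entry $(p,i)$ vanishes. Their supports now lie in $F_j\setminus\{p\}$ and $F_j$, with equality by Lemma~\ref{lem:generic}. This solution contains both $i\to j$ and $j\to i$.

Suppose that there is no such edge. By the preceding proof, the root of a block with more than one node has no parents. By induction, every other node $j$ of the block has $j^-$ as its only parent, since a second parent would make $j^-\to j$ covered with a common parent. So such a block $C$ is a tree with no outside parents.

By Theorem~\ref{thm:l0}(b), a solution differs from $A$, up to the order and signs of columns, only on these trees. On each tree its $|C|$ columns are supported on nodes and edges, and every edge must occur. Counting nonzeros, they consist of each edge once and one node. These are the families of the tree directed away from that node. So the pattern of the solution is that of a DAG, and it admits no cycle reversal. Finally, algebraic and Markov equivalence coincide for DAGs, and Theorem~\ref{thm:l0}(c) applies.
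\end{proof}

\end{document}
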